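# On the Optimality of Averaging Robust Estimators in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data containing outliers are split at random among $m$ machines, it is natural to compute a robust estimate on each machine and average the results. We determine how accurate this strategy can be when the dimension $p$ and the number of samples per machine $n$ grow together, with $p/n\to\kappa$. For a Gaussian mean under Huber contamination at level $\varepsilon$, the best worst-case mean squared error is
$$(1+o(1))\,\kappa\Big(\frac1m+\frac{\varepsilon}{4\log m}\Big)$$
as $\varepsilon\to0$ and $m\to\infty$, in a range that includes every $m$ polynomial in $1/\varepsilon$. The lower bound holds for any aggregation rule, even when each machine sends a number of bits quadratic in $p$. It is attained by the plain average of local estimators that give signed Hermite weights to suspected outliers. Consequently, the accuracy of the centralized solution is lost once $m$ is of order $\varepsilon^{-1}\log(1/\varepsilon)$, and robust aggregation does not recover it. For averaging, the lower bound extends to regular parametric models, including linear and logistic regression.

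## 1 Introduction

The simplest way to learn from $N$ observations stored on $m$ machines is to fit the model on each machine's $n=N/m$ observations and average the fits. Rosenblatt and Nadler (2016) showed that for a fixed number of parameters $p$, this average is first-order equivalent to the centralized M-estimator. They also asked whether outliers should be treated on the machines, at the aggregation step, or at both. Since their equivalence covers Huber's estimator, they concluded that treatment on the machines suffices, provided that no machine fails or receives a disproportionate share of the outliers.

Their second regime is $p/n\to\kappa$. There they found that splitting has a first-order cost, which Dobriban and Sheng (2021) later studied in detail for least squares. Neither analysis allows arbitrary outliers. In this paper we take the robustness question into that regime and ask: (i) what is the smallest error of averaging, over all local estimators? (ii) can another aggregation rule do better? and (iii) how many machines can be used without losing accuracy?

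We mainly consider the mean of a Gaussian vector under the contamination model of Huber (1964). Without outliers, the average of the local means equals the centralized mean, so any loss is due to the outliers alone. With a fraction $\varepsilon$ of outliers, the centralized minimax squared error is of order $p/N+\varepsilon^2$ (Chen, Gao and Ren, 2018).

Earlier work on distributed robust estimation has concentrated on the aggregation step. Feng, Xu and Mannor (2014) combined robust local estimates by a geometric median, and bounded the resulting error by a multiple of the local one. Minsker (2019) analyzed robust aggregation through normal approximation. Yin et al. (2018) studied the corruption of entire machines, with a lower bound that applies to centralized estimators as well. Abdalla and Chen (2026) studied robust estimation from quantized samples.

Communication lower bounds for a Gaussian mean (Duchi et al., 2014; Braverman et al., 2016; Barnes, Han and Özgür, 2020) concern clean data. They reduce to the centralized bound once a machine can send one accurate $p$-vector. Arjevani and Shamir (2015) proved a one-round lower bound against order $p^2$ bits, but for worst-case quadratic objectives rather than randomly split data. We know of no earlier result that determines the cost of splitting when each observation is independently an outlier.

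In Section 3 we prove that every one-round protocol with $o(p^2)$ bits per machine has error at least $\kappa/m+\kappa\varepsilon/(4\log m)$, to leading order. The second term is linear in $\varepsilon$, whereas the centralized contamination term is quadratic. It is caused by outliers that look genuine on any one machine but recur across machines. In Section 4 we construct a local estimator whose average attains this bound, including the constant $1/4$, against every contaminating distribution. Section 5 derives the consequences for the choice of $m$, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Problem Setup

Let $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le\rho\}$ for a fixed radius $\rho>0$, and let $\{P_\theta:\theta\in\Theta\}$ be a parametric model. Each of $m$ machines holds $n$ observations. All $N=mn$ observations are independent, with distribution
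$$(1-\varepsilon)P_\theta+\varepsilon Q, \tag{1}$$
where $\varepsilon$ is known and $Q$ is arbitrary and unknown. We call draws from the two components *inliers* and *outliers*. Every machine receives nearly the same proportion of outliers, and no machine fails.

The risk of an estimator $\hat\theta$ is $\sup_{\theta,Q}\mathbb E\|\hat\theta-\theta\|^2$. We compare three classes of estimators, all of which may be randomized.

- **Centralized:** any function of the $N$ observations.
- **Averaged:** $\bar\theta=m^{-1}\sum_jT_j$, where each machine independently applies the same arbitrary estimator $T$ to its own data.
- **Aggregated:** each machine sends one message of at most $B$ bits, computed from its own data, and $\hat\theta$ is any function of the messages. The machines may use different rules and shared randomness. The budget is
$$B=\Big\lfloor \frac{\varepsilon p^2}{m\log^2m}\Big\rfloor. \tag{2}$$

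As in the high-dimensional analysis of Rosenblatt and Nadler, $m$ is held fixed while $n,p\to\infty$. We also hold $\varepsilon$ fixed, and allow any limit $p/n\to\kappa\in(0,\infty)$. The budget (2) then admits every message of $o(p^2)$ bits. In particular, it admits medians and trimmed means of local estimates sent with $o(p)$ bits per coordinate.

We write $\mathcal E_{\rm cen}$, $\mathcal E_{\rm avg}$ and $\mathcal E_{\rm agg}$ for the upper limits, as $n\to\infty$, of the smallest risk in each class. Our lower bounds hold for the lower limits too. We evaluate these quantities as $\varepsilon\to0$ and $m\to\infty$, with $\kappa$ and $\rho$ fixed. The symbol $o(1)$ refers to this outer limit, and $o_n(1)$ to the inner one. Logarithms are natural.

## 3 Lower Bounds

### 3.1 Arbitrary Aggregation

We start with an informal calculation that explains the result. Let $Q$ be uniform on $\varepsilon n/\lambda$ points, themselves drawn from $\mathcal N(\theta,I_p)$. A machine sees each of these points about $\mathrm{Poisson}(\lambda)$ times, and a point that it sees once looks like an inlier. All machines share the same points, so their sampling error does not average out.

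Suppose that an observation with $d$ other copies on its machine receives weight $w(d)/n$, where $w(0)=1$. The squared bias is then about
$$\kappa\varepsilon\,\lambda\,\psi(\lambda)^2,\qquad \psi(\lambda)=\mathbb E\,w(\mathrm{Poisson}(\lambda)).$$
Discarding all repeated points gives $\psi(\lambda)=e^{-\lambda}$, whose worst case is $\kappa\varepsilon/(2e)$ regardless of $m$. Signed weights can produce $\psi(\lambda)=\sin(\omega\sqrt\lambda)/(\omega\sqrt\lambda)$, whose worst case is $\kappa\varepsilon/\omega^2$. Their squares are of size roughly $e^{\omega^2/4}$. Averaging absorbs the added variance until $\omega^2\approx4\log m$.

Our first theorem, proven in Appendix A, shows that no protocol improves on this tradeoff.

**Theorem 1 (Arbitrary Aggregation).** *Let $P_\theta=\mathcal N(\theta,I_p)$. As $\varepsilon\to0$ and $m\to\infty$, at any relative rates,*
$$\mathcal E_{\rm avg}\ \ge\ \mathcal E_{\rm agg}\ \ge\ (1-o(1))\,\kappa\Big(\frac1m+\frac{\varepsilon}{4\log m}\Big).$$

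The proof uses the van Trees argument (Gill and Levit, 1995), and bounds the information in a message in the manner of Barnes, Han and Özgür (2020). The main new step is to move the outliers together with $\theta$, in such a way that the movements nearly cancel on each machine. The repetition rates that achieve this come from the interpolation formula behind Bernstein's inequality (Boas, 1954).

### 3.2 General Models

For averaging, the Gaussian assumption is unnecessary.

**Assumption Set 1.**

- **A1.** $P_\theta$ has a positive density $f_\theta(z)$, with respect to a fixed measure, that is continuously differentiable in $\theta$.
- **A2.** The score $\eta_\theta=\nabla_\theta\log f_\theta$ satisfies $\mathbb E_\theta\eta_\theta=0$ and $\mathbb E_\theta\|\eta_\theta\|^2\le p\,\mathcal I$ on $\Theta$, for a constant $\mathcal I$ independent of $p$.

**Theorem 2 (General Models).** *Under Assumption Set 1, as $\varepsilon\to0$ and $m\to\infty$,*
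$$\mathcal E_{\rm avg}\ \ge\ (1-o(1))\,\frac{\kappa}{\mathcal I}\Big(\frac1m+\frac{\varepsilon}{4\log m}\Big).$$

**Scope.** Theorem 2 covers the linear model with standard Gaussian predictors and a smooth positive noise density of Fisher information $\mathcal I$. It covers logistic regression with the same predictors, with $\mathcal I=1/4$. The local estimator may use any loss, penalty or bias correction. The outliers in the proof are merely repeated copies of genuine observations.

## 4 Attaining the Bound by Averaging

We return to $P_\theta=\mathcal N(\theta,I_p)$. A general $Q$ need not repeat points exactly, so the local estimator has two parts. A filter controls outliers that are weakly correlated with one another, and signed weights control those that are strongly correlated. The two parts use different data, which prevents the large weights from amplifying the bias left by the filter.

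### 4.1 The Local Estimator

Fix an integer $J\ge2$ and set
$$s=\Big\lfloor\frac n{J+1}\Big\rfloor,\quad K=\lfloor3\varepsilon s\rfloor,\quad L=\log\frac1\varepsilon,\quad \bar p=p+p^{3/4},\quad \tau^2=20KL\bar p,\quad \omega^2=4\Big(1-\frac1J\Big)\log m.$$
Each machine performs three steps.

**Splitting.** Replace by zero every observation whose squared norm exceeds $\bar p$. Form $J+1$ disjoint blocks of size $s$: a *reference block* $Y_1,\dots,Y_s$ and $J$ *working blocks*. Let $U$ be the set of sums $\sum_j\sigma_jY_j$, where $\sigma\in\{-1,0,1\}^s$ has at most $K$ nonzero entries.

**Filtering.** In a working block $X_1,\dots,X_s$, call an index set $I$ *admissible* if:

- **(a)** $|I|\ge s-K$.
- **(b)** The matrix with rows $X_i$, $i\in I$, has operator norm at most $(2+\rho)\sqrt s+\sqrt p$.
- **(c)** $\sum_{i\in S}|\langle X_i,u\rangle|\le5K\sqrt L\,\|u\|$ for all $u\in U$ and all $S\subset I$ with $|S|\le K$.
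- **(d)** $\sum_{j\in S}\langle X_i,Y_j\rangle^2\le\tau^2$ for all $i\in I$ and all $S\subset\{1,\dots,s\}$ with $|S|\le K$.

In each working block retain the lexicographically first admissible set, or nothing if none exists.

**Weighting.** Call $x$ and $y$ *neighbors*, written $x\sim y$, if $|\langle x,y\rangle|>\tau$. Let $d_i$ be the number of neighbors of $X_i$ in the *other* working blocks, whether retained or not. Output
$$T=\frac1{Js}\sum_{i\text{ retained}}w(d_i)X_i,\qquad w(d)=\sum_{r=0}^d\frac{(-\omega^2)^r}{(2r+1)!}\,\frac{d!}{(d-r)!}. \tag{3}$$

Searching for a subset with controlled partial sums follows the resilience idea of Steinhardt, Charikar and Valiant (2018). Sample splitting and conditions on inner products were used for robust mean testing by Canonne et al. (2023). Alternating weights on repetition counts go back to Good and Toulmin (1956), and Orlitsky, Suresh and Wu (2016) obtained a logarithmic gain from such weights in predicting unseen species.

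### 4.2 The Exact Error

**Theorem 3 (Optimality of Averaging).** *Let $P_\theta=\mathcal N(\theta,I_p)$. If $\varepsilon\to0$ and $m\to\infty$ with $\varepsilon\log(1/\varepsilon)\log^2m\to0$, then both $\mathcal E_{\rm avg}$ and $\mathcal E_{\rm agg}$ equal*
$$(1+o(1))\,\kappa\Big(\frac1m+\frac{\varepsilon}{4\log m}\Big).$$
*This error is attained by averaging the estimators (3), with $J\to\infty$ sufficiently slowly in the outer limit.*

Comparison with the centralized solution gives the cost of splitting.

**Corollary 1 (Accuracy Loss).** *Let $P_\theta=\mathcal N(\theta,I_p)$. If $\varepsilon\to0$ and $m\to\infty$ with $m\varepsilon^2\log(1/\varepsilon)\to0$, then $\mathcal E_{\rm cen}=(1+o(1))\kappa/m$ and*
$$\frac{\mathcal E_{\rm avg}}{\mathcal E_{\rm cen}}=(1+o(1))\Big(1+\frac{\varepsilon m}{4\log m}\Big). \tag{4}$$
*The same holds for $\mathcal E_{\rm agg}$. In this range, the ratio tends to one if and only if $m=o\big(\varepsilon^{-1}\log(1/\varepsilon)\big)$.*

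**Remark 1.** These results also hold when the radius of $\Theta$ grows polynomially in $n$. Enlarging $\Theta$ preserves the lower bounds. For the upper bounds, set aside one more block of size $s$. Call $t\in\Theta$ plausible if, for some $3s/4$ or more of the observations in this block, the matrix with rows $X_i-t$ has norm at most $2\sqrt s+\sqrt p$. The true $\theta$ is plausible except with exponentially small probability. Two plausible points share at least $s/2$ observations, so their distance is at most $2(2\sqrt s+\sqrt p)/\sqrt{s/2}$. Centering the remaining data at a plausible point therefore reduces the problem to a radius that depends only on $\kappa$ and $J$. The bounds on the bias and second moment in Appendix C hold conditionally on this center, and hence unconditionally.

## 5 Practical Considerations

Rosenblatt and Nadler proposed choosing the largest $m$ whose error is within a factor $1+t$ of the centralized error. For fixed $t>0$, and within the range of Corollary 1, Eq. (4) gives
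$$m=(4t+o(1))\,\frac{\log(1/\varepsilon)}{\varepsilon}.$$
To leading order this does not depend on $\kappa$. Giving each machine a larger constant number of observations per parameter does not relax it.

They also considered adding machines of a fixed capacity in order to reach a target error. To reach an error of order $\varepsilon^2$, the centralized estimator of Chen, Gao and Ren needs the data of order $\varepsilon^{-2}$ machines. By Theorem 1, an aggregated estimator needs $\log m$ to be at least of order $1/\varepsilon$.

These are leading-order statements in an iterated limit. We have not assessed their numerical accuracy at moderate $n$ and $m$.

## 6 Discussion

**Insights.** For a high-dimensional Gaussian mean, treating outliers on the machines and then averaging is optimal to leading order among one-round protocols with subquadratic messages. However, no such protocol matches the centralized solution once $m$ reaches order $\varepsilon^{-1}\log(1/\varepsilon)$. This does not contradict the conclusion of Rosenblatt and Nadler, which concerns asymptotic variance at fixed $p$. The obstruction here is a squared bias proportional to $p/n$.

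**Future Research.** Our filter uses exhaustive search and relies on a known covariance. We do not know whether a polynomial-time estimator attains Theorem 3. We also have no matching upper bound for regression. Finally, our upper bound has a remainder of order $\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}$, which restricts the range of $m$. Up to logarithms, this is the squared separation in the testing lower bound of Canonne et al. (2023) for Huber's model. Whether it persists for extremely large $m$ is open.

## Appendix A: Proof of Theorem 1

Fix $\delta\in(0,1/2)$. In Appendices A and B we put $b=1+\delta$ and $\omega=2b\sqrt{\log m}$, and take $m$ large enough that $\omega\ge6$. Constants $C_\delta$ depend only on $\delta$.

### A.1 The Repetition Rates

Write $\mathrm{po}_h(\lambda)=e^{-\lambda}\lambda^h/h!$. For $k=0,1,\dots$ define
$$x_k=\frac{(2k+1)\pi}{2\omega},\qquad\lambda_k=x_k^2,\qquad\nu_k=\frac{2\varepsilon}{\omega^2x_k^4},\qquad\gamma_k=(-1)^{k+1}\frac{\omega x_k}{\varepsilon}e^{-\delta x_k^2}.$$
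For $h\ge1$ define
$$q_h=\mathbf 1_{h=1}+\sum_k\nu_k\mathrm{po}_h(\lambda_k),\qquad r_h=\mathbf 1_{h=1}+\sum_k\nu_k\gamma_k\mathrm{po}_h(\lambda_k),\qquad v_h=\mathbf 1_{h=1}+\sum_k\nu_k\gamma_k^2\mathrm{po}_h(\lambda_k).$$

**Lemma 1.** *We have*
$$\sum_k\nu_k\lambda_k=\varepsilon,\qquad\sum_k\nu_k=\frac{\varepsilon\omega^2}3,\qquad\sum_k\nu_k\gamma_k^2\le\frac{\omega^2}\varepsilon, \tag{A.1}$$
$$\sum_{h\ge1}\frac{h\,r_h^2}{q_h}\le C_\delta\frac{\omega^2}{\varepsilon}m^{-1-\delta},\qquad\sup_{h\ge1}\frac{h\,v_h}{q_h}\le C_\delta\frac{\omega^4}{\varepsilon^2}. \tag{A.2}$$

*Proof.* Eq. (A.1) follows from $\sum(2k+1)^{-2}=\pi^2/8$, $\sum(2k+1)^{-4}=\pi^4/96$ and $\gamma_k^2\le\omega^2\lambda_k/\varepsilon^2$.

The points $x_k$ have spacing less than one, so some $x_k$ equals $\sqrt h+t$ with $t\in[0,1]$. The inequality $\log(1+y)\ge y-y^2/2$ and Stirling's bound give
$$\mathrm{po}_h(x_k^2)\ge e^{-2t^2}\mathrm{po}_h(h)\ge e^{-3}h^{-1/2}.$$
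For this $k$ we also have $\nu_k\ge\varepsilon/(8\omega^2h^2)$. Hence
$$q_h\ge\frac{\varepsilon}{8e^3\omega^2h^{5/2}}. \tag{A.3}$$
Since $e^{-\delta\lambda}\mathrm{po}_h(\lambda)=b^{-h}\mathrm{po}_h(b\lambda)\le b^{-h}$, we have $v_h\le\mathbf 1_{h=1}+b^{-h}\omega^2/\varepsilon$. With (A.3), this proves the second bound in (A.2).

For the first bound, consider
$$F(z)=\frac{z^{2h-3}e^{-bz^2}}{h!\cos\omega z}.$$
Its residue at $0$ is $\mathbf 1_{h=1}$. Its residue at each of $\pm x_k$ is
$$\frac{(-1)^{k+1}x_k^{2h-3}e^{-bx_k^2}}{\omega\,h!}=\tfrac12\nu_k\gamma_k\mathrm{po}_h(\lambda_k).$$
Thus $r_h$ is the sum of all its residues. Integrate over rectangles with horizontal sides $\operatorname{Im}z=\pm y$, where $y=\omega/(4b)\ge1$. Let the vertical sides tend to infinity along integer multiples of $\pi/\omega$. On these sides $|\cos\omega z|\ge1$, so their contribution vanishes.

On the horizontal sides, $\operatorname{Re}z^2=|z|^2-2y^2$ and $|z|^{2h}e^{-b|z|^2}/h!\le b^{-h}$. Therefore
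$$|F(z)|\le\frac{b^{-h}e^{2by^2}}{|z|^3\sinh\omega y}.$$
The integral of $|z|^{-3}$ along either line is $2/y^2\le2$. For an absolute constant $C$, it follows that
$$|r_h|\le Cb^{-h}e^{2by^2-\omega y}=Cb^{-h}m^{-b/2}.$$
Together with (A.3), this proves the first bound. ∎

### A.2 A Random Contamination

Draw $\theta$ from the density
$$\mu(\theta)=\prod_{i=1}^p\sqrt p\,\rho^{-1}\cos^2\!\big(\pi\sqrt p\,\theta_i/(2\rho)\big)$$
on the cube $[-\rho/\sqrt p,\rho/\sqrt p]^p\subset\Theta$. It satisfies $\mathbb E\|\nabla\log\mu(\theta)\|^2=\pi^2p^2/\rho^2$.

Observations are generated by two kinds of *sources*, with all the following choices independent.

- For each $k$ there are $\mathrm{Poisson}(n\nu_k)$ *shared* sources of type $k$. Each sends a $\mathrm{Poisson}(\lambda_k)$ number of observations to each machine.
- Each machine has $\mathrm{Poisson}(n)$ *private* sources. Each sends one observation, to that machine only.

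Every source $l$ has an independent center $Z_l\sim\mathcal N(\theta,(1-\delta)I_p)$. An observation $i$ from source $l(i)$ is
$$X_i=Z_{l(i)}+\sqrt\delta\,\xi_i,$$
where the $\xi_i$ are independent standard Gaussian vectors. Each machine lists its observations in random order and runs the protocol on the first $n$. If it has fewer than $n$, it sends a fixed message.

Let $\Lambda$ be the sum of the rates of all shared sources. Given $\theta$ and the shared sources with their centers, the machines observe independent Poisson processes of total intensity $n+\Lambda$. Given also the lengths of the lists, their entries are i.i.d. from a mixture that gives $P_\theta$ weight $n/(n+\Lambda)$.

By (A.1) and the law of large numbers, $\Lambda/n\to\varepsilon$ in probability. With probability tending to one, every machine thus has at least $n$ observations, and $\Lambda/(n+\Lambda)\le\varepsilon$. On this event the data supplied to the protocol follow model (1).

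Consider an aggregated estimator with risk $R$. We may project it onto $\Theta$, which makes its loss bounded. In the experiment just described it then satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\le R+o_n(1). \tag{A.4}$$
By fixing its internal randomness, we may assume that it is deterministic and still satisfies (A.4).

### A.3 An Information Inequality

Put
$$H=\Big(\frac1m+\frac\varepsilon{\omega^2}\Big)^{-1},\qquad\alpha=\frac{\varepsilon H}{\omega^2},\qquad\text{so that}\qquad m(1-\alpha)^2+\frac{\alpha^2\omega^2}\varepsilon=H.$$
Let $c_l=\alpha$ for a private source, and $c_l=\alpha\gamma_k$ for a source of type $k$. By (A.1) and the inequality $(1-x)^2\le(1+\delta)x^2+1+1/\delta$,
$$\mathbb E\sum_l(1-c_l)^2\le n\big[(1+\delta)H+\varepsilon\omega^2/\delta\big]. \tag{A.5}$$

Let $\mathcal S$ record the sources, their types, and the source of every position in every list. Let $f$ be the joint density of $(\theta,Z,X)$ given $\mathcal S$. Since $\hat\theta$ is a bounded function of $X$, integration by parts gives
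$$\mathbb E[\langle\hat\theta-\theta,\nabla_\theta\log f\rangle\mid\mathcal S]=p,\qquad\mathbb E[\langle\hat\theta-\theta,\nabla_{Z_l}\log f\rangle\mid\mathcal S]=0.$$
Adding $c_l$ times the second identity to the first, for every $l$, yields
$$p=\mathbb E\Big\langle\hat\theta-\theta,\ \nabla\log\mu(\theta)+\sum_l(1-c_l)\frac{Z_l-\theta}{1-\delta}+\frac1{\sqrt\delta}\sum_ic_{l(i)}\xi_i\Big\rangle.$$

Let $\mathcal G=\sigma(\mathcal S,\theta,Z)$, and let $M_j$ be the message of machine $j$. The machines are independent given $\mathcal G$, and $\hat\theta-\theta$ is determined by $\mathcal G$ and the messages. We may therefore replace the last term by $\sum_jV_j$, where
$$V_j=\frac1{\sqrt\delta}\,\mathbb E\Big[\sum_{i\text{ on machine }j}c_{l(i)}\xi_i\ \Big|\ \mathcal G,M_j\Big].$$
Given $\mathcal G$, the $V_j$ are independent and centered. Given $(\mathcal S,\theta)$, the vectors $Z_l-\theta$ are independent and centered. All the terms are thus orthogonal, and the Cauchy–Schwarz inequality gives
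$$p^2\le(R+o_n(1))\Big[\frac{\pi^2p^2}{\rho^2}+\frac p{1-\delta}\mathbb E\sum_l(1-c_l)^2+\sum_j\mathbb E\|V_j\|^2\Big]. \tag{A.6}$$

### A.4 The Contribution of One Message

Fix $j$, and let $\Pi$ be the partition of the positions in its list according to their source. The numbers of cells of size $h$ and type $k$ are independent Poisson variables with means $n\nu_k\mathrm{po}_h(\lambda_k)$. In addition there are $\mathrm{Poisson}(n)$ private singletons.

The expected number of cells of size $h$ is thus $nq_h$. Given $\Pi$, the types of the cells are independent. The coefficient $c_A$ of a cell $A$ of size $h$ satisfies
$$\bar c_A:=\mathbb E[c_A\mid\Pi]=\alpha r_h/q_h,\qquad\mathbb E[c_A^2\mid\Pi]=\alpha^2v_h/q_h. \tag{A.7}$$
All centers have the same law given $\theta$. Hence, given $\Pi$, the types are also independent of $\theta$, the centers $(Z_A)_{A\in\Pi}$ and the noise on this machine.

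Put $G_A=|A|^{-1/2}\sum_{i\in A}\xi_i$ and $F_A=\mathbb E[G_A\mid\mathcal G,M_j]$. Then
$$\sqrt\delta\,V_j=\sum_{A\in\Pi}c_A|A|^{1/2}F_A.$$
The map from the noise to the message depends only on $\Pi$ and $(Z_A)$. So $F_A$ is a function of $(\Pi,(Z_A),M_j)$ and does not involve the types. Averaging over the types gives
$$\delta\,\mathbb E\|V_j\|^2=\mathbb E\Big\|\sum_A\bar c_A|A|^{1/2}F_A\Big\|^2+\mathbb E\sum_A|A|\operatorname{Var}(c_A\mid\Pi)\|F_A\|^2.$$
By Jensen's inequality, the first term can only increase when $F_A$ is replaced by $G_A$. It is therefore at most $\alpha^2np\sum_hhr_h^2/q_h$.

For the second term, let $G$ be a standard Gaussian vector of any dimension, let $E$ be an event of positive probability, and put $a=\mathbb E[G\mid E]$. Then
$$e^{\|a\|^2}\le\mathbb E[e^{\langle a,G\rangle}\mid E]\le e^{\|a\|^2/2}/\mathbb P(E),$$
so $\|a\|^2\le2\log(1/\mathbb P(E))$. Apply this, conditionally on $\mathcal G$, to $G=(G_A)_{A\in\Pi}$ and each value of $M_j$. The entropy of $M_j$ is at most $(B+1)\log2$, so $\mathbb E\sum_A\|F_A\|^2\le2B$ for large $n$. The second term is thus at most $2B\alpha^2\sup_hhv_h/q_h$.

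Using (A.2), the budget (2) and $\alpha^2\omega^2/\varepsilon\le H$, we conclude that
$$\sum_j\mathbb E\|V_j\|^2\le C_\delta\,npH\Big(m^{-\delta}+\frac{p}{n\omega^2}\Big). \tag{A.8}$$

### A.5 Conclusion

Insert (A.5) and (A.8) into (A.6), and let $n\to\infty$. This gives
$$\mathcal E_{\rm agg}\ge\kappa\Big[\frac{\pi^2\kappa}{\rho^2}+\frac{(1+\delta)H+\varepsilon\omega^2/\delta}{1-\delta}+C_\delta H\Big(m^{-\delta}+\frac\kappa{\omega^2}\Big)\Big]^{-1}.$$
In the outer limit, $H\to\infty$ and $\varepsilon\omega^2/H=\varepsilon\omega^2/m+\varepsilon^2\to0$. Hence
$$\mathcal E_{\rm agg}\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\kappa\Big(\frac1m+\frac{\varepsilon}{4(1+\delta)^2\log m}\Big).$$
Since $\delta$ is arbitrary, the claimed bound on $\mathcal E_{\rm agg}$ follows.

It remains to show that $\mathcal E_{\rm avg}\ge\mathcal E_{\rm agg}$. Under model (1),
$$\mathbb E\|\bar\theta-\theta\|^2=\|\mathbb ET-\theta\|^2+\frac1m\operatorname{Tr}\operatorname{Cov}(T)\ \ge\ \frac1m\mathbb E\|T-\theta\|^2. \tag{A.9}$$
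The choice $T=0$ has risk $\rho^2$, so we need only consider averaged estimators with risk $R\le\rho^2$. For these, (A.9) gives $\mathbb P(\|T\|>p)=o_n(1)$, uniformly in $\theta$ and $Q$. Let each machine send the point nearest to $T_j$ in a $1/p$-net of the ball of radius $p$. This takes $O(p\log p)$ bits, which is below $B$ for large $n$. Averaging these points and projecting onto $\Theta$ gives risk at most $R+o_n(1)$. ∎

## Appendix B: Proof of Theorem 2

Consider an averaged estimator with risk $R\le\rho^2$. We first reduce to a bounded $T$. Projecting $T$ onto a ball of radius $a$ does not increase $\operatorname{Tr}\operatorname{Cov}(T)$, since the projection is 1-Lipschitz. By (A.9), it changes $\mathbb ET$ by at most
$$\mathbb E\|T\|^2/a\le2(m+1)\rho^2/a.$$
This can be made arbitrarily small with $a$ independent of $n$. We may thus assume that $T$ is bounded uniformly in $n$.

Use the construction of Section A.2, now with $Z_l\sim P_\theta$ and exact copies $X_i=Z_{l(i)}$. A machine with fewer than $n$ observations outputs zero. As in (A.4), and by (A.9),
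$$\mathbb E\|\bar\theta-\theta\|^2\le R+o_n(1),\qquad\mathbb E\|T_j-\theta\|^2\le mR+o_n(1).$$
Integration by parts in $\theta$, given $\mathcal S$, shows that
$$p=\mathbb E\Big\langle\bar\theta-\theta,\ \nabla\log\mu(\theta)+\sum_l(1-c_l)\eta_\theta(Z_l)\Big\rangle+\frac1m\sum_j\mathbb E\Big\langle T_j-\theta,\ \sum_lc_l\eta_\theta(Z_l)\Big\rangle.$$
By orthogonality and (A.5), the first term is at most
$$(R+o_n(1))^{1/2}\Big(\frac{\pi^2p^2}{\rho^2}+np\,\mathcal I\big[(1+\delta)H+\varepsilon\omega^2/\delta\big]\Big)^{1/2}.$$

In the $j$-th summand of the second term, sources unseen by machine $j$ contribute zero, because their scores are centered and independent of $T_j$ given $(\mathcal S,\theta)$. For the other sources, we may replace $c_A$ by $\bar c_A$ as in Section A.4. By (A.7) and (A.2), the summand is at most
$$(mR+o_n(1))^{1/2}\Big(np\,\mathcal I\alpha^2\sum_h\frac{r_h^2}{q_h}\Big)^{1/2}\le(R+o_n(1))^{1/2}\big(C_\delta\,np\,\mathcal I\,Hm^{-\delta}\big)^{1/2}.$$
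Taking the two limits as in Section A.5 gives $\kappa\le(1+\delta+o(1))\,\mathcal I H\,\mathcal E_{\rm avg}$. Since $\delta$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

By Theorem 1, only the upper bound is needed. We use the notation of Section 4.1, with $J$ fixed. In the outer limit we may assume that $\varepsilon$ is small, $L\ge\max(1,\rho^2)$, $\omega\ge1$ and $\varepsilon\omega^2\le4$. Constants $C$ depend only on $J$, $\kappa$ and $\rho$, and all bounds are uniform in $\theta$ and $Q$.

### C.1 The Weights

**Lemma 2.** *We have $w(0)=1$ and $|w(d)|\le e^{\omega^2/8}$ for all $d$. If $D\sim\mathrm{Binomial}(n',q)$ with $q\le\varepsilon$, then*
$$|\mathbb Ew(D)|\le2,\qquad q\,(\mathbb Ew(D))^2\le\frac{e^{\varepsilon\omega^2/4}}{n'\omega^2}.$$

*Proof.* Let $H_{2d+1}$ denote the Hermite polynomial for the weight $e^{-z^2}$. Its power series gives
$$\Phi_d(z):=\frac{H_{2d+1}(z)}{zH_{2d+1}'(0)}=\sum_{r=0}^d\frac{(-4z^2)^r}{(2r+1)!}\frac{d!}{(d-r)!}.$$
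Thus $w(d)=\Phi_d(\omega/2)$. The factorial moments of the binomial distribution give $\mathbb Ew(D)=\Phi_{n'}(\omega\sqrt q/2)$.

We bound $\Phi_d$ by the classical argument of Sonin (see Szegő, 1975). The function $u(z)=ze^{-z^2/2}\Phi_d(z)$ satisfies
$$u''+(4d+3-z^2)u=0,\qquad u(0)=0,\qquad u'(0)=1.$$
The expression $u'^2+(4d+3-z^2)u^2$ has derivative $-2zu^2$, so it is at most $1$ for $z\ge0$. Consequently
$$(4d+3-z^2)\,z^2\,\Phi_d(z)^2\le e^{z^2}. \tag{C.1}$$
It also follows that $|u'|\le1$, and hence $|u(z)|\le z$, on $[0,\sqrt{4d+3}]$. Beyond this interval $u^2$ is convex and tends to zero, so it is nonincreasing. Therefore $|\Phi_d(z)|\le e^{z^2/2}$ for all $z\ge0$. This proves the bounds on $|w(d)|$ and $|\mathbb Ew(D)|$. The last claim is (C.1) with $d=n'$ and $z^2=\omega^2q/4\le1$. ∎

### C.2 The Filter

Call an event *negligible* if its probability decays faster than every power of $n$. All variables below have moments bounded by powers of $n$. Changing them on a negligible event thus changes their first two moments by $o_n(1)$.

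The event that some inlier has squared norm above $\bar p$ is negligible. We may therefore treat the inliers as untruncated Gaussians, and $Q$ as supported on $\{\|x\|^2\le\bar p\}$.

For an inlier $X$ and a fixed $y$ with $\|y\|^2\le\bar p$,
$$|\langle X,y\rangle|\le\sqrt{\bar p}\,(\rho+|G|), \tag{C.2}$$
where $G$ is standard normal. Since $\tau^2/\bar p$ grows linearly in $n$, the event that some inlier has a neighbor among the other observations is negligible. We may thus set $d_i=0$ for inliers, and count only outlier neighbors for outliers.

**Lemma 3.** *Outside a negligible event, every block has at most $K$ outliers, the inliers of each working block satisfy (b), and each working block has an admissible set.*

*Proof.* The first claim is a binomial tail bound. The second holds because a standard Gaussian $s\times p$ matrix has norm above $2\sqrt s+\sqrt p$ with probability at most $e^{-s/2}$, and the mean adds at most $\rho\sqrt s$.

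Condition on the reference block, whose squared norms we may assume to be at most $\bar p$. There are at most $(2es/K)^K\le e^{2KL}$ vectors in $\{-1,0,1\}^s$ with at most $K$ nonzero entries. Take one such vector $\sigma$ supported on the inliers of a working block, and a nonzero $u\in U$. The variable $\sum_i\sigma_i\langle X_i-\theta,u\rangle/\|u\|$ is centered Gaussian with variance at most $K$. It exceeds $4K\sqrt L$ with probability at most $e^{-8KL}$. A union bound over the at most $e^{4KL}$ pairs $(\sigma,u)$, together with $\rho\le\sqrt L$, shows that the inliers satisfy (c) outside a negligible event.

By (C.2), an inlier $X$ satisfies, for all $|S|\le K$,
$$\sum_{j\in S}\langle X,Y_j\rangle^2\le2\bar p\Big(K\rho^2+8KL+\sum_{j=1}^s(G_j^2-8L)_+\Big),$$
where the $G_j$ are standard normal and possibly dependent. We have $\mathbb E(G_j^2-8L)_+\le4\varepsilon^4$. By Markov's inequality, the last sum exceeds $K$ with probability at most $\varepsilon$. When it does not, the right side is at most $\tau^2$.

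Given the reference block, each point of a working block is therefore an outlier or violates (d) with probability at most $2\varepsilon$, independently of the others. Outside a negligible event there are at most $K$ such points. The remaining points form an admissible set. ∎

### C.3 The Second Moment

Write $T-\theta=(Js)^{-1}\sum_{\rm inliers}(X_i-\theta)+W$, where the sums run over the working blocks and
$$Js\,W=-\theta\cdot\#\{\text{outliers}\}-\sum_{\text{discarded inliers}}X_i+\sum_{\text{retained outliers}}w(d_i)X_i.$$
On the event of Lemma 3, each block contributes at most $K$ terms to each of these sums. Condition (b) and Lemma 2 give
$$\|W\|\le\frac{\rho K}s+\frac{\sqrt K\big((2+\rho)\sqrt s+\sqrt p\big)}{s}\big(1+e^{\omega^2/8}\big)\le C\sqrt\varepsilon\,e^{\omega^2/8}.$$
Since $e^{\omega^2/4}=m^{1-1/J}$, we obtain
$$\mathbb E\|T-\theta\|^2\le\Big(1+\frac1J\Big)\frac p{Js}+C\varepsilon m^{1-1/J}+o_n(1). \tag{C.3}$$

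### C.4 The Bias

All working blocks contribute equally to $\mathbb ET$, so consider the first. Let $a_i$ indicate that $X_i$ is retained, and let $o_i$ indicate that it is an outlier. Put
$$n'=(J-1)s,\qquad q(x)=\varepsilon Q\{y:y\sim x\},\qquad\psi(x)=\mathbb E\,w\big(\mathrm{Binomial}(n',q(x))\big).$$
The indicator $a_i$ depends only on the first working block and the reference block. Given these blocks, the degree $d_i$ of an outlier is $\mathrm{Binomial}(n',q(X_i))$. Hence $\mathbb ET-\theta=\beta_0+\beta$, up to a vector of norm $o_n(1)$, where
$$\beta_0=\frac1s\mathbb E\sum_{i=1}^sa_i(1-o_i)X_i-\theta,\qquad\beta=\frac1s\mathbb E\sum_{i=1}^sa_io_i\psi(X_i)X_i.$$

**The inliers.** Since $\mathbb E(1-o_i)(X_i-\theta)=0$,
$$\beta_0=-\frac1s\mathbb E\sum_i(1-a_i)(1-o_i)(X_i-\theta)-\frac\theta s\,\mathbb E\sum_i\big(1-a_i(1-o_i)\big).$$
By Lemma 3, $s^{-1}\mathbb E\sum_i(1-a_i)\le3\varepsilon+o_n(1)$. For an inlier, the projection of $X_i-\theta$ on a fixed unit vector is a standard normal variable $G$. We have $|G|\le\sqrt{2L}+(|G|-\sqrt{2L})_+$, and the last term has expectation at most $\varepsilon$. Thus
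$$\|\beta_0\|\le C\varepsilon\sqrt L+o_n(1). \tag{C.4}$$

**The outliers.** Define
$$\bar a(x)=\frac1s\sum_i\mathbb P(a_i=1\mid o_i=1,X_i=x),\qquad\phi(x)=\bar a(x)\psi(x).$$
The function $\phi$ is deterministic, $|\phi|\le|\psi|\le2$, and $\beta=\varepsilon\int\phi(x)x\,Q(dx)$. Splitting according to whether two points are neighbors gives $\|\beta\|^2=E_1+E_2$, where
$$E_1=\varepsilon^2\iint_{x\sim y}\phi(x)\phi(y)\langle x,y\rangle\,Q(dx)Q(dy),$$
$$E_2=\varepsilon\int\phi\,g\,dQ,\qquad g(x)=\varepsilon\int_{y\not\sim x}\phi(y)\langle x,y\rangle\,Q(dy).$$

For $E_1$, use $|\langle x,y\rangle|\le\bar p$ and $2|\phi(x)\phi(y)|\le\psi(x)^2+\psi(y)^2$. By symmetry and Lemma 2,
$$E_1\le\varepsilon\bar p\int q\,\psi^2\,dQ\le\frac{\varepsilon\bar p\,e^{\varepsilon\omega^2/4}}{n'\omega^2}=:A_n. \tag{C.5}$$

For $E_2$, we approximate $g$ using a random element of $U$. Independently for each reference point, let $\sigma_j=0$ if $Y_j$ is an inlier. Otherwise let $\sigma_j\in\{-1,1\}$ have conditional mean $\phi(Y_j)/2$. These signs are used only in the analysis. Put
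$$u=\sum_j\sigma_jY_j,\qquad\zeta_j(x)=\sigma_j\langle x,Y_j\rangle\mathbf 1\{Y_j\not\sim x\}.$$
The summands of $u$ are i.i.d., with mean $\beta/2$ and expected squared norm at most $\varepsilon\bar p$. Hence
$$\mathbb E\|u\|\le s\|\beta\|/2+\sqrt{\varepsilon s\bar p}. \tag{C.6}$$

For fixed $x$, the $\zeta_j(x)$ are i.i.d., are bounded by $\tau$ in absolute value, and have mean $g(x)/2$. Define
$$\Delta(x)=\Big|\sum_j\zeta_j(x)-\frac s2g(x)\Big|\ \mathbf 1\Big\{\sum_j\zeta_j(x)^2\le\tau^2\Big\}.$$
Let $t=s\,\mathbb E\zeta_1(x)^2/\tau^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb P\Big(\sum_j\zeta_j(x)^2\le\tau^2\Big)\le e\,\big(\mathbb Ee^{-\zeta_1(x)^2/\tau^2}\big)^s\le e^{1-t/2}.$$
The variance of $\sum_j\zeta_j(x)$ is at most $t\tau^2$. By the Cauchy–Schwarz inequality, for every $x$,
$$\mathbb E\Delta(x)\le\tau\sqrt{te^{1-t/2}}\le\sqrt2\,\tau. \tag{C.7}$$

On the event of Lemma 3, at most $K$ signs are nonzero, so $u\in U$. By (d), a retained $X_i$ has no neighbor in the reference block and satisfies $\sum_j\zeta_j(X_i)^2\le\tau^2$. It follows that $\sum_j\zeta_j(X_i)=\langle X_i,u\rangle$, and so
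$$\frac s2|g(X_i)|\le|\langle X_i,u\rangle|+\Delta(X_i).$$
There are at most $K$ retained outliers. Summing over them and applying (c) gives
$$\frac s2\sum_ia_io_i|g(X_i)|\le5K\sqrt L\,\|u\|+\sum_io_i\Delta(X_i).$$
The pair $(o_i,X_i)$ is independent of the reference block and its signs. Taking expectations and using (C.6) and (C.7), we get
$$|E_2|\le\frac2s\mathbb E\sum_ia_io_i|g(X_i)|\le\frac4{s^2}\Big(5K\sqrt L\,\mathbb E\|u\|+\sqrt2\,\varepsilon s\tau\Big)+o_n(1)\le30\varepsilon\sqrt L\,\|\beta\|+C\varepsilon^{3/2}\sqrt L+o_n(1).$$

Together with (C.5), this is a quadratic inequality for $\|\beta\|$. Since $A_n\le C\varepsilon$, it implies $\|\beta\|\le C\sqrt\varepsilon+o_n(1)$. Substituting this back and using (C.4) gives
$$\|\mathbb ET-\theta\|^2\le A_n+C\varepsilon^{3/2}\sqrt L+o_n(1). \tag{C.8}$$

### C.5 Conclusion

Insert (C.3) and (C.8) into the equality in (A.9), and let $n\to\infty$:
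$$\mathcal E_{\rm avg}\le\Big(1+\frac1J\Big)^2\frac\kappa m+\frac{J(J+1)}{(J-1)^2}\,e^{\varepsilon\log m}\,\frac{\kappa\varepsilon}{4\log m}+C\big(\varepsilon m^{-1/J}+\varepsilon^{3/2}\sqrt L\big).$$
Under the hypothesis of the theorem, $\varepsilon\log m\to0$ and the last term is $o(\varepsilon/\log m)$. Since $J$ can be taken arbitrarily large, the theorem follows. ∎

## Appendix D: Proof of Corollary 1

Take $Q=P_\theta$ and the prior $\mu$ of Section A.2. The van Trees inequality bounds the centralized risk below by $p^2/(Np+\pi^2p^2/\rho^2)$. Hence $\mathcal E_{\rm cen}\ge(1-o(1))\kappa/m$.

For the upper bound, put $K'=\lfloor3\varepsilon N\rfloor$ and $\Gamma=\sqrt{K'p}+5K'\sqrt L$. Call $I\subset\{1,\dots,N\}$ *resilient* if $|I|\ge N-K'$ and $\|\sum_{i\in S}X_i\|\le\Gamma$ for every $S\subset I$ with $|S|\le K'$.

By Gaussian concentration and $\rho\le\sqrt L$, a given set $S$ of at most $K'$ inliers violates this bound with probability at most $e^{-8K'L}$. There are at most $e^{2K'L}$ such sets. The set $I_0$ of all inliers is therefore resilient outside a negligible event.

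Choose any resilient $I$, and output the projection of $N^{-1}\sum_{i\in I}X_i$ onto $\Theta$. Output zero if there is no such set. When $I_0$ is resilient, both $I\setminus I_0$ and $I_0\setminus I$ have at most $K'$ elements, so the sums over $I$ and $I_0$ differ by at most $2\Gamma$. Also $\mathbb E\|N^{-1}\sum_{i\in I_0}(X_i-\theta)\|^2\le p/N$. It follows that
$$\sqrt{\mathcal E_{\rm cen}}\le\big(1+2\sqrt{3\varepsilon}\big)\sqrt{\kappa/m}+30\varepsilon\sqrt L+3\varepsilon\rho.$$
When $m\varepsilon^2L\to0$, this gives $\mathcal E_{\rm cen}=(1+o(1))\kappa/m$.

In this range $\log m\le2L$ eventually, so Theorem 3 applies and yields (4). Finally, $\varepsilon m/\log m\to0$ if and only if $\varepsilon m/L\to0$. Indeed, both tend to zero when $m\le\varepsilon^{-1/2}$, and otherwise $L/2\le\log m\le2L$. ∎
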